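# Rate-Compatible Packing with Noiseless Termination: Within One Bit on Binary-Input Symmetric Channels, and Asymptotically Exact on the BSC with p < 1/4

Claude

*Autonomous unpublished manuscript*

## Abstract

Rate-compatible sphere-packing (RCSP) predicts the performance of a feedback system with noiseless transmitter confirmation by assuming a perfect code at every blocklength. This paper asks what the true packing limit of such a system is, and whether codes can fill it.

For binary-input memoryless symmetric channels with finite log-likelihood ratios, a one-line recursion gives a lower bound on the whole decoding error trajectory of every zero-error variable-length feedback code with termination. When decoding is allowed after every symbol, a deterministic feedback code with $M$ messages stays at or below the bound for $2M$ messages at every blocklength. This determines the largest message size to within one bit (up to integer rounding) at every latency, where the published expansions differ by the logarithm of the latency. With uniform increments, incremental redundancy alone comes within one bit and half an increment of the bound on expected latency.

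For the binary symmetric channel (BSC) with crossover probability below $1/4$ and decoding after every symbol, the bound is asymptotically exact. It gives the minimum expected latency up to an exponentially small error. One code also attains the trajectory, up to an exponentially small relative error, at all rates above any fixed $R>1-h(1/4)\approx0.189$. None of the constructions restricts the length of the mother code.

## I. Introduction

This section reviews what is known about feedback codes with noiseless termination and about the packing arguments applied to them. It then lists the contributions.

### A. Termination in Information Theory

In a variable-length feedback code with termination (VLFT code), the transmitter watches the receiver's estimates and ends the transmission with a noiseless symbol. Polyanskiy, Poor and Verdú [2] introduced the model, which includes the fixed-to-variable codes of [3]. For a discrete memoryless channel of capacity $C$, they bounded the largest zero-error message set at expected latency $\ell$ by

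$$\ell C-O(1)\le \log M_t^*(\ell)\le \ell C+\log(\ell+1)+\log e. \tag{1}$$

Chen, Williamson, Seshadri and Wesel [1], [4] studied the achievability side with finite mother codes and limited decoding times. We know of no published improvement of the converse in (1) for the BSC. The gap is more than four bits at the shortest latencies simulated in [1].

More is known when the receiver decides when to stop. Yavas [5] found the second-order term for channels with bounded log-likelihood ratios, and the exact minimum latency for the erasure channel. Converses for prescribed decision times appear in [6], [7]. Those converses do not apply to VLFT codes, whose stopping time carries information.

### B. Packing Arguments for Feedback Systems

RCSP [8], [9], [1] treats each member of a rate-compatible family as a perfect code. In [1] it supplies a *decoding error trajectory*, the probability that decoding has not yet succeeded by each blocklength, as a target for code design. Perfect codes rarely exist, which suggests that RCSP is optimistic. However, the absence of a confirmation tells the receiver that its last estimate was wrong. RCSP ignores this, which suggests that it is pessimistic. We determine the limit that accounts for both effects.

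Several of our tools come from searching with lies. Conservation of volume and integer tables of states are due to Berlekamp [10]. Spencer [11] used the least likely candidates to balance volumes exactly. Alternating assignment along a sorted list is the device behind the liar machine of Cooper and Ellis [12].

Extra guesses are known to help to first order. Vertex queries tolerate any fraction of lies below $1/2$ at the Hamming rate [13], and Sahai [14] combined list decoding with noiseless control bits to improve exponents. The stopping rule behind our recursion solves a discrete inverse first-passage problem (compare [15]). The waiting-time bound in Theorem 3 is the familiar one for linear probing [16].

### C. Main Contributions

The channels considered are binary-input, memoryless and symmetric, with finite log-likelihood ratios. They include the BSC and the binary-input AWGN channel, the two channels simulated in [1].

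1. We define a trajectory $\epsilon_n(M)$ and prove that no zero-error VLFT code goes below it, for any decoding times (Theorem 1).
2. We show that this converse is tight to one bit.
   - With decoding after every symbol, one code stays at or below $\epsilon_n(2M)$ for all $n$. For even $M$ it is also at least as good as a perfect code at every blocklength (Theorem 2).
   - With uniform increments, a code whose inputs ignore the feedback loses at most one bit and half an increment in expected latency (Theorem 3).
3. On the BSC with decoding after every symbol, we construct codes that fill the packing bound up to a fraction $M^{-c}$ of the messages, over a range of error weights (Theorem 4). For crossover probability $p<1/4$, this gives the minimum expected latency to within $M^{-c}$ symbols for large $M$ (Theorem 5). This is the main result.

### D. Organization

Sec. II defines the recursion and gives the converse. Sec. III gives the one-bit results and a numerical example. Sec. IV treats the BSC, and Sec. V concludes. Proofs are in the appendices.

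## II. A Rate-Compatible Packing Bound

### A. Review of VLFT Codes

Logarithms are base 2, $h$ is the binary entropy function, $C(r)=1-h(r)$, and $[x]^+=\max\{x,0\}$.

On input $X_n\in\{0,1\}$ the channel outputs $(Y_n,\lambda_n)$. The reliabilities $\lambda_n\in[0,\infty)$ are i.i.d. and independent of the message and the common randomness, and

$$Y_n=X_n\oplus Z_n,\qquad \mathbb P[Z_n=0\mid\lambda_n]=q_n:=\frac1{1+e^{-\lambda_n}}, \tag{2}$$

with the pairs $(Z_n,\lambda_n)$ independent over time. Every channel in our class takes this form when its output is written as the sign and magnitude of the log-likelihood ratio. For the BSC with $0<p<1/2$ and $q=1-p$, we have $\lambda_n=\lambda=\ln(q/p)$.

Fix an infinite set of positive integers, the *decoding times*. Put $a_n=1$ if $n$ is a decoding time and $a_n=0$ otherwise. The *full schedule* has $a_n=1$ for all $n\ge1$.

**Definition 1** ([2], [1]). A zero-error VLFT code for a uniform message $W\in\{1,\dots,M\}$ consists of:

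1. common randomness $U$;
2. inputs $X_n$ determined by $U$, $W$ and the outputs before time $n$;
3. estimates $\hat W_n$ determined by $U$ and the outputs up to time $n$;
4. a stopping time $\tau$ for the filtration generated by $U$, $W$ and the outputs, taking values in the decoding times, with $\hat W_\tau=W$ almost surely.

Let $\ell^*(M)$ be the infimum of $\mathbb E[\tau]$. If the inputs depend only on $(U,W)$, the code is an *IR-NTC code* (incremental redundancy with noiseless transmitter confirmation). The periodic codes of [1] are special cases of Definition 1.

### B. The Packing Recursion

Given the reliabilities, put $v_0^M(s)=f_0^M(s)=M\,1\{s\ge0\}$ and

$$v_n^M(s)=\tfrac12\big(v_{n-1}^M(s)+v_{n-1}^M(s-\lambda_n)\big), \tag{3}$$

$$f_n^M(s)=\Big[\tfrac12\big(f_{n-1}^M(s)+f_{n-1}^M(s-\lambda_n)\big)-a_n\Big]^+. \tag{4}$$

Thus $v_n^M(s)$ is $M2^{-n}$ times the number of $z\in\{0,1\}^n$ with $\sum_j\lambda_jz_j\le s$. It is the average number of codewords in a ball of radius $s$. Recursion (4) is the same, except that each decoding attempt deletes one unit of mass, taken as close to the center as possible. Both functions are nondecreasing in $s$ and nonincreasing in $n$.

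Let $J_n=\sum_{j\le n}\lambda_jZ_j+\Xi$, where $\Xi$ is an independent standard exponential variable.

**Definition 2.** The *packing trajectory* and *packing latency* are

$$\epsilon_n(M)=\mathbb E\left[\frac{f_n^M(J_n)}{v_n^M(J_n)}\right],\qquad \Lambda(M)=\sum_{n\ge0}\epsilon_n(M). \tag{5}$$

The *sphere-packing trajectory* $\epsilon_n^{\rm sp}(M)$ is defined in the same way, with $[v_n^M-1]^+$ in place of $f_n^M$.

The sum in (5) is finite, since $f_n^M$ vanishes after $M$ attempts. The function $f_n^M/M$ obeys (4) with $a_n/M$ in place of $a_n$, so $\epsilon_n(M)$ is nondecreasing in $M$. Induction also gives, for the full schedule, $n\ge1$ and $L\ge M$,

$$v_n^M-n\le f_n^M\le[v_n^M-1]^+,\qquad 0\le f_n^L-f_n^M\le \tfrac{L-M}{M}\,v_n^M. \tag{6}$$

On the BSC we measure the radius in errors and write $f_n^M(w)$ for $f_n^M(w\lambda)$, and likewise for other functions. Then

$$v_n^M(w)=M2^{-n}V(n,w),\qquad V(n,w)=\sum_{i\le w}\binom ni,$$

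and (4) is a Pascal recursion that does not involve $p$. In these units $J_n=|Z^n|+\Gamma$, where $|Z^n|$ is the number of errors and $\Gamma$ is an independent nonnegative integer with $\mathbb P[\Gamma\ge j]=(p/q)^j$.

Here $\epsilon_n^{\rm sp}$ is the error probability of a hypothetical perfect or quasi-perfect code. It is the marginal RCSP trajectory with the outermost shell counted fractionally. (The formula in [1] rounds that shell up.)

### C. The Converse

Fix $U$ and all the reliabilities. For $y\in\{0,1\}^n$, let $d_m(y)$ be the sum of $\lambda_j$ over the positions $j\le n$ at which the input for message $m$, given $y^{j-1}$, differs from $y_j$. We call it the *penalty* of $m$. Call $m$ *live* at $y$ if it was not the estimate at any decoding time up to $n$. Define

$$F_y(s)=\#\{m\text{ live at }y:\ d_m(y)\le s\},\qquad \bar F_n(s)=2^{-n}\sum_{|y|=n}F_y(s),$$

where $|y|$ denotes the length of a node $y$.

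**Theorem 1.** *For every channel (2), every set of decoding times and every zero-error VLFT code with $M$ messages, $\bar F_n\ge f_n^M$ and*

$$\mathbb P[\tau>n]\ge\epsilon_n(M)\quad\text{for all }n.$$

*Hence $\ell^*(M)\ge\Lambda(M)$.*

The proof is in Appendix A. It bounds the probability that no attempt up to time $n$ is correct, so it also bounds the outage probability of the truncated codes in [1].

## III. Achievability Within One Bit

### A. Decoding After Every Symbol

The *alternating code* works as follows. Before each channel use, both terminals list the live messages in order of penalty, breaking ties by index, and assign them the inputs $0,1,0,1,\dots$. After the channel use, the receiver names a live message of least penalty. Transmission ends when it names $W$.

**Theorem 2.** *For every channel (2) with the full schedule, the alternating code with $M$ messages satisfies*

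$$\mathbb P[\tau>n]\le\epsilon_n(2M)\quad\text{for all }n.$$

*If $M$ is even, then for $n\ge1$ also $\mathbb P[\tau>n]\le\epsilon_n^{\rm sp}(M)$, and $\tau\le n$ for every noise realization with $v_n^M(\sum_{j\le n}\lambda_jZ_j)<2$.*

The proof is in Appendix A. For VLFT codes with even $M$, the sphere-packing trajectory is therefore achievable, at all blocklengths simultaneously and at arbitrarily low rates. Theorems 1 and 2 together give the following.

**Corollary 1.** *For the full schedule and $\ell\ge1$, let $\bar M(\ell)=\max\{M:\Lambda(M)\le\ell\}$. Then*

$$\lfloor \bar M(\ell)/2\rfloor\le M_t^*(\ell)\le\bar M(\ell).$$

### B. Incremental Redundancy with Limited Decoding Times

The alternating code adapts its inputs to the feedback. For expected latency, this can be avoided at small cost by keeping a queue of candidates at the receiver.

**Theorem 3.** *Consider a channel (2) with decoding times $n_1,n_1+I,n_1+2I,\dots$. For all integers $L\ge M$, there is a zero-error IR-NTC code with $M$ messages and an unrestricted mother code such that*

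$$\mathbb E[\tau]\le\Lambda(L)+\frac I2\cdot\frac{M-1}{L-M+1}.$$

*In particular, $\mathbb E[\tau]\le\Lambda(2M)+I/2$.*

The proof is in Appendix A. By Theorem 1, full feedback is worth at most one bit and half an increment more than plain incremental redundancy, for every $M$ and $I$.

### C. Numerical Results

Take the smallest BSC example of [1]: $p=0.0789$, $M=2^{16}$ and the full schedule. The values below illustrate the bounds and are not used in any proof.

| Quantity | Expected latency |
|---|---|
| Converse in (1) | 17.2 |
| Converse $\Lambda(M)$, Theorem 1 | 19.7 |
| Achievable value $\Lambda(2M)$, Theorem 2 | 21.2 |
| Achievable by IR-NTC, Theorem 3 with $L=2M$ | 21.7 |
| Sphere-packing value $\sum_n\epsilon_n^{\rm sp}(M)$ | 22.8 |

## IV. Asymptotically Perfect Packings for the BSC

The bit lost in Theorem 2 comes from rounding when an odd number of messages is split. On the BSC this loss can be removed. Equality $\bar F_n(w)=f_n^M(w)$ requires that the number of candidates within $w$ errors be at least one at every node until a certain time, and at most one at every node afterwards. We therefore fix the counts at that time and solve for the earlier counts backward. The main task is to show that an encoder can realize the resulting integers.

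Put $\omega^*=1/(4C(1/4))\approx1.32$.

**Theorem 4.** *Consider the BSC with the full schedule, and let $0<\omega<\omega^*$. There is $c>0$ such that, for all large $M$, a deterministic zero-error code with $M$ messages, not depending on $p$, satisfies*

$$f_n^M(w)\le\bar F_n(w)\le f_n^L(w),\qquad L=M+\lceil M^{1-c}\rceil, \tag{7}$$

*for all $n\geq 0$ and all $0\le w\le\omega\log M$. It also satisfies $F_y(w)\le2v_{|y|}^M(w)$ for all $y$ and $w$.*

The proof is in Appendix B. A transmission typically contains about $(p/C(p))\log M$ errors, which lies in the range of (7) for a suitable $\omega$ when $p<1/4$.

**Theorem 5.** *Consider the BSC with $0<p<1/4$ and the full schedule, and let $R>C(1/4)$. There is $c>0$ such that, for all large $M$, one deterministic zero-error code with $M$ messages satisfies*

$$\epsilon_n(M)\le\mathbb P[\tau>n]\le(1+M^{-c})\,\epsilon_n(M)\quad\text{for all }n\le\frac{\log M}{R}, \tag{8}$$

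*and $\mathbb E[\tau]\le\Lambda(M)+M^{-c}$. In particular,*

$$\Lambda(M)\le\ell^*(M)\le\Lambda(M)+M^{-c}. \tag{9}$$

The proof is in Appendix C. Since $\ell^*(M)$ is of order $\log M$, the error in (9) is exponentially small in the latency. Only $O(\log M)$ rows of (4) are needed for this accuracy, so $\ell^*(M)$ can be approximated with $O(\log^2M)$ arithmetic operations.

## V. Concluding Remarks

The packing limit of a system with noiseless termination is obtained by deleting one candidate at each attempt and carrying the deletions forward in time. With decoding after every symbol, the resulting trajectory is achievable within one bit on every channel (2). On the BSC with $p<1/4$ it is asymptotically exact in the sense of Theorem 5, so it is a provable design target of the kind sought in [1].

We have not proved (9) for $p\ge1/4$, where only the bounds of Sec. III are established. The value $1/4$ is where our estimate of the rounding errors stops working, and we do not know whether it is a true threshold. We also do not know whether IR-NTC codes can attain (9). Decoding complexity, short mother codes and Gaussian inputs under a power constraint are not addressed here.

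## Appendix A: Proofs for Sections II and III

**Proof of Theorem 1.** Let $\tau'$ be the first decoding time with $\hat W_n=W$. Zero error forces $\tau\ge\tau'$ almost surely. All of our constructions take $\tau=\tau'$.

Condition on $U$ and the reliabilities. Under message $m$, the sequence $y\in\{0,1\}^n$ has probability $e^{-d_m(y)}\prod_{j\le n}q_j$. Since $e^{-d}=\int_d^\infty e^{-s}ds$, the conditional probability of $\tau'>n$ is

$$\frac{\prod_{j\le n}2q_j}{M}\int_0^\infty e^{-s}\bar F_n(s)\,ds.$$

The conditional density of $J_n$ is $M^{-1}(\prod_{j\le n}2q_j)\,e^{-s}v_n^M(s)$. Therefore

$$\mathbb P[\tau'>n]=\mathbb E\big[\bar F_n(J_n)/v_n^M(J_n)\big]. \tag{10}$$

For $|y|=n$ and $b\in\{0,1\}$, let $G_{yb}(s)$ count the messages that are live at $y$ and have $d_m(yb)\le s$. Each message keeps its penalty at one child of $y$ and gains $\lambda_{n+1}$ at the other. An attempt removes at most one message. Hence

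$$G_{y0}(s)+G_{y1}(s)=F_y(s)+F_y(s-\lambda_{n+1}),\qquad F_{yb}(s)\ge[G_{yb}(s)-a_{n+1}]^+. \tag{11}$$

If the receiver names a live message of least penalty, the second relation is an equality for all $s$.

Averaging (11) over the nodes and using the convexity of $[\,\cdot\,]^+$ gives $\bar F_n\ge f_n^M$ by induction. Now apply (10). Since $F_{yb}\le G_{yb}$, we also have $\bar F_n\le v_n^M$, which is used below. ∎

**Proof of Theorem 2.** The live messages with penalty in $(s-\lambda_{n+1},s]$ are consecutive in the list. Each input is therefore assigned to at most half of them, rounded up. This holds for every value of $\lambda_{n+1}$, so the encoder need not know that value. It follows that

$$F_{yb}(s)\le\Big[\tfrac12\big(F_y(s)+F_y(s-\lambda_{n+1})\big)-\tfrac12\Big]^+. \tag{12}$$

By induction, $2F_y\le f_{|y|}^{2M}$ at every node. Since $v_n^{2M}=2v_n^M$, (10) gives the first claim.

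Let $M$ be even. We show that $F_y\le[v_n^M-1]^+$ for $|y|=n\ge1$. The first step involves no rounding, so this holds for $n=1$. Suppose it holds at $y$ and that $F_{yb}(s)>0$. Then $F_y(s)>0$, so $F_y(s)\le v_n^M(s)-1$. Also $F_y(s-\lambda_{n+1})\le v_n^M(s-\lambda_{n+1})$. Inequality (12) now gives $F_{yb}(s)\le v_{n+1}^M(s)-1$.

The second claim follows from (10). For the third, the integer $F_y(s)$ is zero when $v_n^M(s)<2$, and the true message has penalty $\sum_j\lambda_jZ_j$. ∎

**Proof of Theorem 3.** Condition on the reliabilities.

*A stopping rule.* Let $\mu_n$ and $\nu_n$ be the atomic measures whose distribution functions are $f_n^L(s)$ and $\frac12(f_{n-1}^L(s)+f_{n-1}^L(s-\lambda_n))$. The map $x\mapsto[x-a_n]^+$ is nondecreasing and 1-Lipschitz, so $\mu_n\le\nu_n$.

Define a randomized stopping time $\sigma$ on binary sequences $z$. If it has not stopped before time $n$ and $\sum_{j\le n}\lambda_jz_j=s$, it continues with probability $\mu_n(\{s\})/\nu_n(\{s\})$. This rule uses only $\lambda_1,\dots,\lambda_n$. For uniformly random $z$, induction gives

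$$L\,\mathbb P\Big[\sigma>n,\ \sum_{j\le n}\lambda_jz_j\le s\Big]=f_n^L(s).$$

Letting $s\to\infty$ shows that $\sigma$ is then uniform on the first $L$ decoding times. The true noise has likelihood ratio $e^{-s}\prod_{j\le n}2q_j$ with respect to uniform $z$. As in (10), after averaging over the reliabilities, the true noise gives $\mathbb P[\sigma>n]=\epsilon_n(L)$ and $\mathbb E[\sigma]=\Lambda(L)$.

*The code.* Draw independent uniform infinite codewords $\mathsf C_m$. The receiver applies $\sigma$ to each $\mathsf C_m\oplus Y$, with independent coins, and puts $m$ into a first-in-first-out queue when its rule stops. Simultaneous arrivals are ordered at random. At each attempt, after the arrivals, the receiver names and removes the head of the queue, if there is one. All of this randomness is part of $U$.

For $m\ne W$, the sequences $\mathsf C_m\oplus Y$ are independent, uniform, and independent of the noise. So the $M-1$ wrong messages arrive at independent uniform attempts in $\{1,\dots,L\}$, independently of the attempt at which $W$ arrives.

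*The delay.* Let $A_j$ count the wrong arrivals at attempt $j$. Put $\rho=(M-1)/L$, $Q_0=0$ and $Q_j=[Q_{j-1}+A_j-1]^+$. Then

$$Q_j=\max_{0\le i\le j}\sum_{t=j-i+1}^j(A_t-1).$$

The variables $A_1,\dots,A_L$ are exchangeable, so $Q_j$ is stochastically nondecreasing for $j\le L$. With $\phi(x)=x(x+1)$, we have $\phi(-1)=\phi(0)=0$, and so

$$\phi(Q_j)=\phi(Q_{j-1})+2Q_{j-1}(A_j-1)+A_j(A_j-1).$$

Conditioning on a given message arriving at attempt $j$ removes it from the earlier attempts. Hence $\mathbb E[Q_{j-1}A_j]\le\rho\,\mathbb E[Q_{j-1}]$. Also $\mathbb E[A_j(A_j-1)]\le\rho^2$. Taking expectations and using $\mathbb E[\phi(Q_j)]\ge\mathbb E[\phi(Q_{j-1})]$ gives

$$\mathbb E[Q_{j-1}]\le\frac{\rho^2}{2(1-\rho)}.$$

If $W$ arrives at attempt $j$, its expected wait is

$$\mathbb E[Q_{j-1}]+\frac{\mathbb E[A_j]}2\le\frac{\rho}{2(1-\rho)}=\frac12\cdot\frac{M-1}{L-M+1}$$

attempts. Each attempt takes $I$ symbols. ∎

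## Appendix B: Proof of Theorem 4

In this appendix $f=f^L$ and $v=v^L$. All counts vanish for $w<0$.

### Parameters

Choose a rational $\theta=k_1/k_2>3$, with $k_1,k_2$ positive integers, so close to 3 that $r=1/(\theta+1)$ satisfies $\omega<r/C(r)$. Choose $\alpha\in(0,1)$ with

$$\Big(\frac{\theta+1}{2\theta}\Big)^\alpha+\theta^{-\alpha}=1. \tag{13}$$

This is possible because the left side equals 2 at $\alpha=0$ and equals $(\theta+3)/(2\theta)<1$ at $\alpha=1$.

Put $K=\lfloor\omega\log M\rfloor$. Let $t_w$ be the largest integer less than $\theta(w+1)+w$. The sequence $t_w$ is increasing, and $t_w\ge(\theta+1)w+2$.

At $n=t_{w+1}=w/r+O(1)$, the standard bound on binomial coefficients gives

$$v_n^M(w)\ge\frac{M2^{-nC(w/n)}}{n+1},\qquad nC(w/n)=\frac{wC(r)}r+O(1).$$

Since $\omega C(r)/r<1$ and $v_n^M$ is nonincreasing in $n$, there is $\gamma>0$ such that, for large $M$,

$$v_n^M(w)\ge M^\gamma\quad\text{for }0\le w\le K,\ 0\le n\le t_{w+1}. \tag{14}$$

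Set $\kappa=M^{-\gamma(1-\alpha)}$, $c=\gamma(1-\alpha)/2$, $\Delta=\lceil M^{1-c}\rceil$ and $L=M+\Delta$. For large $M$,

$$\Delta/L\ge k_1(K+1)^2(t_K+2)\kappa,\qquad L\le 3M/2,\qquad M^\gamma>t_K. \tag{15}$$

In the range of (14), using (6),

$$\kappa v_n(w)\ge v_n(w)^\alpha\ge1,\qquad\text{and}\qquad \kappa v_n(w)\ge(1+f_n(w))^\alpha\ \text{ if }n\ge1. \tag{16}$$

### Growth of the ideal counts

**Lemma 1.** *If $w\ge1$, $n\ge(\theta+1)w$ and $f_n(w-1)>0$, then*

$$1+f_n(w)\ge\theta\,(1+f_n(w-1)),\qquad f_n(w)\ge3f_n(w-1)+4. \tag{17}$$

*Proof.* Let $g_n(w)=\frac12(f_{n-1}(w)+f_{n-1}(w-1))$. We first show that, for all $n,w\ge0$,

$$wf_n(w)\ge(n-w+1)f_n(w-1). \tag{18}$$

This is clear if $n=0$ or $w=0$. Assume it at time $n-1$. Add its instances at $w$ and $w-1$, and add $f_{n-1}(w-1)$ to both sides. This gives

$$wg_n(w)\ge(n-w+1)g_n(w-1). \tag{19}$$

If $f_n(w-1)=0$ or $n-w+1\le w$, then (18) is immediate. Otherwise it follows by subtracting $w$ from the left side of (19) and the larger number $n-w+1$ from the right side.

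When $f_n(w-1)>0$, we have $g_n=1+f_n$ at both $w-1$ and $w$. So (19) gives the first inequality in (17). It also shows that $u_n(w):=f_n(w)-3f_n(w-1)\ge2$ whenever $w\ge1$, $n\ge4w-1$ and $f_n(w-1)>0$.

Under the hypotheses of the lemma,

$$u_n(w)=\tfrac12\big(u_{n-1}(w)+u_{n-1}(w-1)\big)+2.$$

The preceding observation gives $u_{n-1}(w)\ge2$. It also gives $u_{n-1}(w-1)\ge2$, unless $f_{n-1}(w-2)=0$. In that case $u_{n-1}(w-1)=2g_n(w-1)>2$. Thus $u_n(w)\ge4$. ∎

### An integer table

**Lemma 2.** *There are nonnegative integers $H_y(w)$, defined for $0\le w\le K$ and $|y|=n\ge t_w$, with the following properties, where $H_y(-1)=0$:*

- (a) $2^{-n}\sum_{|y|=n}H_y(w)=f_n(w)$;
- (b) $|H_y(w)-f_n(w)|<\min\{1+f_n(w)/3,\ (1+f_n(w))^\alpha\}$;
- (c) $H_{y0}(w)+H_{y1}(w)+2\ge H_y(w)+H_y(w-1)$;
- (d) $H_{yb}(w)+1\ge H_y(w-1)$ *for* $b\in\{0,1\}$.

*Proof.* Let $T_w$ be the last $n$ with $f_n(w)>0$. By (6), (14) and (15), $T_w\ge t_w$. At $n=T_w$ we have $f_n(w)+f_n(w-1)\le2$, so Lemma 1 forces $f_n(w-1)=0$. Hence $T_{w-1}<T_w$ for $w\ge1$, and $0<f_{T_w}(w)\le2$.

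*Construction.* Define the table for $w=0,1,\dots,K$ in turn.

- For $|y|>T_w$, put $H_y(w)=0$.
- For $|y|=T_w$, place the integer $2^{T_w}f_{T_w}(w)$ at the root of the binary tree. Repeatedly divide each label between the two children into its lower and upper integer halves. Let $H_y(w)$ be the label that reaches $y$.
- For $t_w\le|y|<T_w$, work toward the root by

$$H_y(w)=H_{y0}(w)+H_{y1}(w)+2-H_y(w-1). \tag{20}$$

In the second step, a label at depth $j$ differs from $2^{T_w-j}f_{T_w}(w)$ by less than 1, by induction on $j$. In particular $H_y(w)\in\{0,1,2\}$ at depth $T_w$.

*Errors.* For $n<T_w$ we have $f_n(w)=2f_{n+1}(w)+2-f_n(w-1)$. So the errors $e_y(w)=H_y(w)-f_{|y|}(w)$ satisfy

$$e_y(w)=e_{y0}(w)+e_{y1}(w)-e_y(w-1),\qquad t_w\le|y|<T_w.$$

They sum to zero at depth $T_w$. By induction they sum to zero at every depth, which is (a).

For each node of depth at most $n$, sum $e_y(w)$ over the depth-$n$ nodes that extend it. Let $B_n(w)$ be the largest absolute value of such a sum. Then $|e_y(w)|\le B_{|y|}(w)$. Moreover $B_n(w)=0$ for $n>T_w$, $B_{T_w}(w)<1$, and

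$$B_n(w)\le B_{n+1}(w)+B_n(w-1),\qquad t_w\le n<T_w. \tag{21}$$

We prove that $B_n(w)$ is less than the right side of (b), by induction on $w$ and downward induction on $n\le T_w$. Write $x=f_n(w)$ and $x'=f_n(w-1)$.

If $x'=0$, then $B_j(w-1)=0$ for all $j\ge n$. So (21) gives $B_n(w)\le B_{T_w}(w)<1$.

If $x'>0$, then $n<T_w$ and $f_{n+1}(w)=(x+x')/2-1$. By (21) and the second inequality in (17),

$$B_n(w)<2+\frac13\Big(\frac{x+x'}2-1+x'\Big)=\frac53+\frac{x+3x'}6\le1+\frac x3.$$

By (21), the first inequality in (17), and (13),

$$B_n(w)<\Big(\frac{x+x'}2\Big)^\alpha+(1+x')^\alpha\le(1+x)^\alpha\Big[\Big(\frac{\theta+1}{2\theta}\Big)^\alpha+\theta^{-\alpha}\Big]=(1+x)^\alpha.$$

This proves (b). It follows that $H_y(w)>-1$, so all entries are nonnegative.

*Properties (c) and (d).* For $n<T_w$, (c) is (20). For $n\ge T_w$, the right side of (c) is at most 2.

If $x'=0$, then $H_y(w-1)=0$ and (d) is trivial. Otherwise (b) and (17) give

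$$H_{yb}(w)-H_y(w-1)>\frac23\Big(\frac{x+x'}2-1\Big)-\frac43x'-2=\frac{x-3x'-2}3-2>-2.$$

The left side is an integer, so (d) holds. ∎

### The code

The receiver always names a live message with the fewest errors. At a node $y$ of depth $n$, the encoder treats each class of live messages with exactly $w$ errors separately. If $k$ members of this class are assigned input 0, then

$$G_{y0}(w)=F_y(w-1)+k,\qquad G_{y1}(w)=F_y(w)-k,$$

however the other classes are divided. There are two kinds of step.

*Even step.* If $w>K$ or $n<t_w$, divide the class as evenly as possible. Then (12) holds at radius $w$.

*Table step.* If $w\le K$ and $n\ge t_w$, take

$$k=\min\{F_y(w)-F_y(w-1),\ H_{y0}(w)+1-F_y(w-1)\}.$$

Suppose that $F_y\le H_y$ at $w-1$ and at $w$, as we verify below. Then $k\ge0$ by (d), and $G_{y0}(w)\le H_{y0}(w)+1$. By (c) and (d),

$$G_{y1}(w)=\max\{F_y(w-1),\ F_y(w)+F_y(w-1)-H_{y0}(w)-1\}\le H_{y1}(w)+1.$$

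After the receiver's attempt, $F_{yb}(w)\le H_{yb}(w)$ for both values of $b$.

It remains to show that the even steps leave the counts below the table at time $t_w$. The $\Delta$ unused messages provide the necessary margin. Define

$$\delta_n(w)=\Delta2^{-n}\Big[\binom nw-\frac1\theta\binom n{w+1}\Big]^+.$$

The expression inside the brackets obeys Pascal's rule. By convexity,

$$\delta_{n+1}(w)\le\tfrac12\big(\delta_n(w)+\delta_n(w-1)\big),$$

and $\delta_n(-1)=0$. For $w\ge0$ the expression equals

$$\binom nw\frac{\theta(w+1)+w-n}{\theta(w+1)}.$$

Thus $\delta_n(w)=0$ for $n>t_w$. At $n=t_w$ the numerator is at least $1/k_2$, and $V(n,w)\le(w+1)\binom nw$. By (15), for $w\le K$,

$$\delta_{t_w}(w)\ge\frac\Delta L\cdot\frac{v_{t_w}(w)}{k_1(w+1)^2}\ge(t_w+2)\,\kappa\, v_{t_w}(w). \tag{22}$$

Put

$$\Phi_n(w)=f_n(w)+(n+1)\kappa v_n(w)-\delta_n(w).$$

This is nonnegative in the range of (14), because there $f_n\ge v_n-n$, $\delta_n\le v_n$ and $\kappa v_n\ge1$.

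We claim that, for $0\le w\le K$ and $|y|=n$,

$$F_y(w)\le\Phi_n(w)\ \text{ if }n\le t_{w+1},\qquad F_y(w)\le H_y(w)\ \text{ if }n\ge t_w. \tag{23}$$

At $n=0$ we have $\Phi_0(w)\ge L-\Delta=M$, and the second statement is vacuous. Assume (23) at time $n$.

*Case $n<t_w$.* The first statement applies at both $w$ and $w-1$. By (12) and (16),

$$F_{yb}(w)\le\Big[f_{n+1}(w)+\tfrac12+(n+1)\kappa v_{n+1}(w)-\delta_{n+1}(w)\Big]^+\le\Phi_{n+1}(w).$$

If $n+1=t_w$, then (22), (16) and (b) give

$$\Phi_{n+1}(w)\le f_{n+1}(w)-\kappa v_{n+1}(w)<H_{yb}(w).$$

*Case $n\ge t_w$.* The second statement applies at both $w$ and $w-1$, so the table step gives $F_{yb}(w)\le H_{yb}(w)$. If also $n+1\le t_{w+1}$, then $\delta_{n+1}(w)=0$, and (b) and (16) give $H_{yb}(w)\le\Phi_{n+1}(w)$.

This proves (23).

### Completion of the proof

The lower bound in (7) is Theorem 1. For $n\ge t_w$, the upper bound follows from (23) and (a). For $n<t_w$, (15), (16) and (6) give

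$$\bar F_n(w)\le v_n^M(w)=v_n(w)-\frac\Delta Lv_n(w)\le v_n(w)-n\le f_n(w).$$

Finally, we prove $F_y(w)\le2v_n^M(w)$ by induction on $n=|y|$. An even step preserves this bound by (12). After a table step, either $f_n(w)=0$ and $F_y(w)=0$, or (b), (6) and (15) give

$$F_y(w)<\tfrac43f_n(w)+1\le\tfrac43v_n(w)\le2v_n^M(w).$$

The receiver never repeats an estimate, so the code stops by time $M$ and has zero error. ∎

## Appendix C: Proof of Theorem 5

Decreasing $R$ strengthens the claim, so we may assume $R=C(p_0)$ with $p<p_0<1/4$. Choose

$$p<p_-<p_0<p_1<p_2<1/4,$$

and let $\omega=p_2/R$. Then $\omega<\omega^*$. Use the code of Theorem 4, with $K=\lfloor\omega\log M\rfloor$ and $\Delta=L-M$. Put $n^*=\lfloor(\log M)/R\rfloor$. In this appendix $v=v^M$, and $D(\cdot\|\cdot)$ is the binary divergence. The lower bounds in (8) and (9) are Theorem 1, and (8) is trivial at $n=0$.

*Blocklengths $1\le n\le n^*$.* Let $w_n$ be the least $w$ with $v_n(w)\ge2n$. Since $C(p_1)<R$, the quantity $v_n(\lfloor p_1n\rfloor)$ is at least a fixed positive power of $M$, uniformly in $n\le n^*$. Hence $w_n\le p_1n$ for large $M$. By (6), $f_n^M(w)\ge v_n(w)/2$ for $w\ge w_n$. Therefore

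$$\epsilon_n(M)\ge\tfrac12\mathbb P[J_n\ge w_n]\ge\tfrac12\mathbb P\big[|Z^n|\ge p_1n\big]\ge2^{-n^*D(p_1\|p)-O(\log n^*)}. \tag{24}$$

We have $v_n(w)\ge3v_n(w-1)$ for $w\le n/4$. Put $j=\lceil\log_3(4n)\rceil$. For $w<w_n-j$, it follows that $v_n(w)\le1/2$, and so $f_n^L(w)=0$. Combining (10), (7), (6) and $\bar F_n\le v_n$ gives

$$\mathbb P[\tau>n]-\epsilon_n(M)\le\frac\Delta M\,\mathbb P[J_n\ge w_n-j]+\mathbb P[J_n>K]. \tag{25}$$

The geometric summand of $J_n$ gives $\mathbb P[J_n\ge w_n-j]\le(q/p)^j\,\mathbb P[J_n\ge w_n]$. By (24), the first term of (25) is at most

$$2\,\frac\Delta M\Big(\frac qp\Big)^j\epsilon_n(M).$$

Here $(q/p)^j$ is bounded by a polynomial in $\log M$, while $\Delta/M$ is at most a fixed negative power of $M$.

For the second term, apply Chernoff's inequality with $e^t=p_2q/((1-p_2)p)$. Since $e^t<q/p$, the expectation $\mathbb E[e^{t\Gamma}]$ is finite. Thus

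$$\mathbb P[J_n>K]\le\mathbb P[J_{n^*}>p_2n^*]=O\big(2^{-n^*D(p_2\|p)}\big).$$

Because $D(p_2\|p)>D(p_1\|p)$, (24) shows that this is also at most a fixed negative power of $M$ times $\epsilon_n(M)$. This proves (8) for a suitable $c>0$.

*Blocklengths $n>n^*$.* If $\tau>n$, the true message is live and has $|Z^n|$ errors. The last assertion of Theorem 4 then gives $2v_n(|Z^n|)\ge1$. But if $|Z^n|\le p_-n$, then

$$2v_n(|Z^n|)\le2M2^{-nC(p_-)}\le2M^{1-C(p_-)/R}<1$$

for large $M$. Hence $\mathbb P[\tau>n]\le2^{-nD(p_-\|p)}$.

Summing over both ranges,

$$\mathbb E[\tau]\le\Lambda(M)+n^*M^{-c}+O\big(2^{-n^*D(p_-\|p)}\big).$$

Decreasing $c$ gives (9). ∎
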